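# Sharp limits of leverage corrections for variance estimation under high-dimensional regression imputation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When missing values are imputed by linear regression on many predictors, the linearization and jackknife variance estimators are biased. A natural remedy is to rescale the residuals using the respondents' leverages. We determine how much such corrections can achieve, assuming i.i.d. units, a homoscedastic linear model, data missing at random and a negligible sampling fraction. Suppose that the target variance has a finite mean and that the leverage-corrected estimator is defined with probability tending to one. Then its bias ratio lies between $0.73-o(1)$ and $2$, for every dimension, predictor distribution and nonresponse mechanism. If the leverages are asymptotically equal, the lower constant improves to $2(\sqrt2-1)$, and both constants are sharp. Their quotient, $1+\sqrt2$, cannot be reduced by any polynomially bounded rescaling computed from the respondents' predictors. If, in addition, the response probabilities stay away from zero and an integrability condition holds, such a rescaling can remove the bias for all mechanisms if and only if the limiting number of predictors per respondent is at most $3/4$.

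**Key words:** Leverage; Linear regression imputation; Minimax bias; Missing at random; Variance estimation.

## 1 Introduction

Deterministic regression imputation is a standard treatment of item nonresponse. The variance of the imputed mean is usually estimated by linearization (Kim and Rao, 2009) or by the jackknife (Berger and Rao, 2006). Eustache et al. (2025) showed that both methods fail when the number of predictors $p$ is comparable to the number of respondents. For the generalized regression estimator, they repaired the jackknife with a factor that depends only on the dimensions. Bouhadra and Dagdoug (2026) later showed that a leave-one-out estimator needs no repair in that setting when the predictors are Gaussian.

Imputation is less well understood. The bias formulas of Eustache et al. (2025, Section 5) involve the leverages of the nonrespondents, whose size they leave undetermined. They anticipate a negative bias for linearization and a small to moderate one for a leverage-corrected estimator. Their bias-adjusted estimators use further statistics of the nonrespondents' predictors. An et al. (2026) study the customary estimators after variable selection. To our knowledge, no sharp bound over nonresponse mechanisms is available, and it is not known whether simpler corrections could suffice.

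This paper makes three contributions. (i) We bound the bias of the leverage-corrected estimator by absolute constants, without any model for the predictors or for nonresponse. (ii) With asymptotically equal leverages, we find the exact minimax bias of rescalings based on the respondents' predictors. The leverage correction is optimal in the worst case over dimensions and response rates. (iii) When the response probabilities also stay away from zero, we identify the limit of the nonrespondents' leverages and the exact range of dimensions in which a rescaling can remove the bias.

The leverage correction goes back to Horn et al. (1975); see El Karoui and Purdom (2018) for high dimensions. Chesher and Jewitt (1987) bounded the bias of robust covariance estimators for a fixed design in terms of its largest leverage. Our bounds instead exploit the independence of the rows, as does Mourtada's (2022) distribution-free bound on least squares risk. The main step uses the positivity of powers of an inner product, an idea due to Schoenberg (1942).

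Throughout, the sample $S$, of size $n$, consists of a set $S_r$ of $n_r$ respondents and a set $S_m$ of $n_m$ nonrespondents. The response indicator of unit $k$ is $R_k$. Limits are taken as $n_r\to\infty$, and all distributions may change along the sequence.

## 2 Deterministic linear regression imputation

### 2.1 The setup

We work under the assumptions of Eustache et al. (2025, Section 2.2). The sampled triples $(\mathbf x_k,y_k,R_k)$ are i.i.d., as under simple random sampling, or Bernoulli sampling given its size, from an i.i.d. population. The model is

$$y_k=\mathbf x_k^\top\boldsymbol\beta+\epsilon_k,\qquad \mathbb E[\epsilon_k\mid\mathbf x_k]=0,\qquad \mathbb E[\epsilon_k^2\mid \mathbf x_k]=\sigma^2\in(0,\infty),$$

where $\mathbf x_k=(1,\mathbf z_k^\top)^\top$ and $\mathbf z_k\in\mathbb R^q$, $q=p-1$. The data are missing at random, and $\mathbb P(R_k=1\mid\mathbf x_k)>0$ almost surely.

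We condition on the response indicators and assume that $n_r>p\ge2$ and $n_m\ge2$. The vectors $\mathbf z_k$ are then independent, with a law $F_r$ on $S_r$ and a law $F_m$ on $S_m$. Positivity means that $F_m\ll F_r$. Every such pair can occur: take the predictor law $\rho F_r+(1-\rho)F_m$ and the response probability $\rho/\{\rho+(1-\rho)\,dF_m/dF_r\}$.

Let $\boldsymbol X_R$ be the respondents' design matrix and $\boldsymbol A=\boldsymbol X_R^\top\boldsymbol X_R$. Put $\widehat h_{k\ell}=\mathbf x_k^\top\boldsymbol A^{-1}\mathbf x_\ell$ and, for $k\in S_r$,

$$s_k=(1-\widehat h_{kk})^{1/2},\qquad \Gamma_k=\sum_{\ell\in S_m}\widehat h_{k\ell}.$$

Let $\mathcal E$ be the event that $\boldsymbol A$ is non-singular and every $s_k$ is positive. Expectations are conditional on $\mathcal E$, and asymptotic statements assume that $\mathbb P(\mathcal E)\to1$. If $F_r$ has a density, then $\mathbb P(\mathcal E)=1$.

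Let $\widehat{\boldsymbol\beta}$ and $\widehat\epsilon_k$ be the least squares coefficient and residuals on $S_r$, and let $\bar{\mathbf x}$ be the mean over $S$. The imputed mean is

$$\widehat\mu_{lr}=\bar{\mathbf x}^\top\widehat{\boldsymbol\beta}=\bar{\mathbf x}^\top\boldsymbol\beta+\frac1n\sum_{k\in S_r}(1+\Gamma_k)\epsilon_k .$$

For a negligible sampling fraction, the target variance of Eustache et al. (2025, Appendix B.5) has model expectation

$$V=\frac{B+\sigma^2T}{n^2},\qquad B=\sum_{k\in S}\{(\mathbf x_k-\bar{\mathbf x})^\top\boldsymbol\beta\}^2,\qquad T=\sum_{k\in S_r}(1+\Gamma_k)^2 .$$

A *scenario* is a choice of $(F_r,F_m,\boldsymbol\beta,\sigma^2)$ with $\mathbb P(\mathcal E)>0$ and $\mathbb E[V]<\infty$. The *bias ratio* of a variance estimator is

$$\operatorname{BR}(\widehat V)=\mathbb E[\widehat V]\,/\,\mathbb E[V],$$

where both expectations are over the errors and the predictors.

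### 2.2 A class of variance estimators

Let $\widetilde y_k$ be the observed or imputed value. We denote by $\mathcal C$ the class of estimators

$$\widehat V=\frac a{n^2}\sum_{k\in S}\big(\widetilde y_k+R_k\psi_k\Gamma_k\widehat\epsilon_k-\widehat\mu_{lr}\big)^2, \tag{1}$$

where $a$ and the $\psi_k$ are functions of $(\boldsymbol X_R,n_m)$. They are restricted only by $n^{-C}\le a\le n^C$ and $|\psi_k|\le(n/s_k)^C$, for some constant $C$.

Apart from this growth condition, $\mathcal C$ extends the class (30) of Eustache et al. (2025) by an overall factor $a$. With $a=1$, the choices $\psi_k=1$, $\psi_k=s_k^{-2}$ and $\psi_k=s_k^{-1}$ give their linearization estimator $\widehat V_{\rm tay}$, jackknife estimator $\widehat V_{\rm jack}$ and corrected estimator $\widehat V_{\rm cor}$.

We start from an exact form of their Result 5.1. Write $\mathbb E_m$ for the expectation over the errors, $u_k=s_k\psi_k$ and $D=\sum_{\ell\in S_m}\widehat h_{\ell\ell}$.

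**Proposition 2.1.** *The estimator (1) satisfies*

$$n^2\,\mathbb E_m[\widehat V]=a\Big[B+\sigma^2\Big\{n_r+D-\frac Tn+\sum_{k\in S_r}\big(2s_ku_k\Gamma_k+u_k^2\Gamma_k^2\big)\Big\}\Big]. \tag{2}$$

*Proof.* See Appendix A.1. ■

## 3 Bias: The leverage-corrected estimator

We refer to two conditions on the respondents' hat matrix.

**(H1S′)** $\max_{k\in S_r}|\widehat h_{kk}-p/n_r|=o_{\mathbb P}(1)$.

**(H2)** $n_r^{-1}\sum_{k\ne\ell\in S_r}\widehat h_{k\ell}^{\,4}=o_{\mathbb P}(1)$.

The first is the assumption of Eustache et al. (2025). The second allows unequal leverages. It holds whenever the largest off-diagonal entry tends to zero in absolute value.

**Result 3.1.**

*i) In every scenario,*

$$1-\frac{0.27}{\sqrt{\mathbb P(\mathcal E)}}-\frac2{\sqrt{n_r}}\ \le\ \operatorname{BR}(\widehat V_{\rm cor})\ \le\ 2 .$$

*ii) Along any sequence of scenarios satisfying (H1S′) or (H2),*

$$\liminf\operatorname{BR}(\widehat V_{\rm cor})\ge2(\sqrt2-1)\approx0.828 .$$

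*Proof.* See Appendix A.2. ■

Neither part requires $p/n_r$ to stay away from one. The upper constant comes from double counting. The interaction between the error in $\widehat{\boldsymbol\beta}$ and the dispersion of the nonrespondents enters (1) once through the imputed values and once through the residuals. Efron and Stein (1981) found the same effect for second-order terms in the jackknife.

The lower constant is less immediate. By (2), underestimation requires positive weights $\Gamma_k$ on respondents with high leverage. With independent rows, such weights cannot have a large mean without having a large variance, and $\widehat V_{\rm cor}$ accounts for that variance correctly. Lemma 1 in Appendix B quantifies this trade-off.

**Remark 3.1.** *Under Bernoulli sampling with fraction $f$, both the estimator and the target in Eustache et al. (2025, Appendix B.5) are $1-f$ times ours, plus the common term $f\sigma^2(n_m+\sum_k\Gamma_k^2)/n^2$. This moves the bias ratio towards one, so Result 3.1 holds for every $f$.*

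## 4 Bias: Arbitrary corrections based on the respondents

From now on, we assume that

$$p/n_r\to\kappa\in(0,1),\qquad n_m/n_r\to\omega\in(0,\infty), \tag{3}$$

and we write $s=\sqrt{1-\kappa}$.

The *spread* of an estimator over a family of scenarios is $\sup\operatorname{BR}/\inf\operatorname{BR}$. It measures the bias that no constant factor can remove: a spread of $L$ leaves a worst-case multiplicative error of at least $\sqrt L$.

Call a scenario *Gaussian* if $F_r=\mathcal N(\boldsymbol\theta,\boldsymbol I)$ and $F_m=\mathcal N(\boldsymbol\theta',\tau\boldsymbol I)$ with $\tau>0$. These scenarios satisfy positivity and (H1S′). For $u>0$, let $\widehat V_u$ be the estimator (1) with $a=1$ and $\psi_k=u/s_k$, so that $\widehat V_1=\widehat V_{\rm cor}$. Define

$$r(u)=\frac{1+2us\omega+u^2\omega^2/s^2}{1+2\omega+\omega^2/s^2},\qquad \Lambda(\kappa,\omega)=\min_{u>0}\frac{1+u^2}{\min\{1,\,u^2,\,r(u)\}} .$$

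**Result 4.1.** *Assume (3).*

*i) For every estimator in $\mathcal C$, the spread over the Gaussian scenarios has lower limit at least $\Lambda(\kappa,\omega)$.*

*ii) Along any sequence of scenarios satisfying (H1S′),*

$$\min\{1,u^2,r(u)\}-o(1)\le\operatorname{BR}(\widehat V_u)\le1+u^2+o(1).$$

*Hence a suitable $\widehat V_u$ attains the bound in i), even over these more general scenarios.*

*iii) We have $2<\Lambda(\kappa,\omega)\le2/r(1)\le1+\sqrt2$. The last two inequalities are equalities at $\kappa=2(\sqrt2-1)$, $\omega=\sqrt2-1$.*

*Proof.* See Appendix A.3. ■

Under (H1S′), the asymptotic spread of $\widehat V_{\rm cor}$ therefore never exceeds $1+\sqrt2$, and no member of $\mathcal C$ has a better guarantee. At every $(\kappa,\omega)$, each member of $\mathcal C$ is eventually off by a factor greater than $\sqrt2$ in some scenario. The following examples show that the constants $2(\sqrt2-1)$ and $2$ in Result 3.1 are sharp.

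**Corollary 4.1.** *Assume (3). In i) and ii), let $F_r=\mathcal N(\mathbf 0,\boldsymbol I)$, $F_m=\mathcal N(\mathbf 0,\tau\boldsymbol I)$ and $\boldsymbol\beta=\mathbf 0$.*

*i) The bias ratio of $\widehat V_{\rm cor}$ converges to*

$$\frac{1+2s\omega+(\omega^2+2\tau\kappa\omega)/s^2}{1+2\omega+(\omega^2+\tau\kappa\omega)/s^2},$$

*which increases from $r(1)$ to $2$ as $\tau$ ranges over $(0,\infty)$.*

*ii) The limiting bias of $\widehat V_{\rm tay}$ is positive if and only if $\tau>2+\omega/(1-\kappa)$.*

*iii) The spreads of $\widehat V_{\rm tay}$ and $\widehat V_{\rm jack}$ over the Gaussian scenarios have lower limits at least $(2-\kappa)/(1-\kappa)$.*

*Proof.* See Appendix A.3. ■

Part ii) shows that a negative bias of linearization does not follow from (H1S′) and positivity.

**Remark 4.1.** *The bias-adjusted estimators of Eustache et al. (2025, Section 5), including those based on their roots $\psi_1$ and $\psi_2$, compute the correction from $D$ and the $\Gamma_k$. They lie outside $\mathcal C$, and our lower bound does not apply to them. Result 4.1 shows that their use of the nonrespondents' predictors cannot be replaced by any rescaling in $\mathcal C$.*

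## 5 Bias: Response probabilities bounded away from zero

When $\tau\neq1$, the two groups in Corollary 4.1 overlap less and less as $p$ grows. We now exclude this.

**(H3)** The ratios $dF_m/dF_r$ are bounded by a constant $\Omega$. Moreover, $\mathbb P(\mathcal E)=1$ and the variables $s_k^{-2}$ are uniformly integrable along the sequence.

The first requirement holds when the response probabilities stay away from zero and the overall response rate stays away from one. The others hold for Gaussian $F_r$.

**Result 5.1.** *Assume (3), (H1S′) and (H3). Then $D/n_m\to\kappa/(1-\kappa)$ in $L^1$, whatever the nonresponse mechanism, and*

$$1-o(1)\le\operatorname{BR}(\widehat V_{\rm cor})\le1+\frac{\omega(1-s)^2(1+2s)}{(1+\omega)(\omega+s^2)}+o(1). \tag{4}$$

*Both bounds are attained with Gaussian predictors and data missing completely at random.*

*Proof.* See Appendix A.4. ■

Under these conditions, the first statement determines the quantity left open in Remark 5.1 of Eustache et al. (2025). The second shows that $\widehat V_{\rm cor}$ is asymptotically conservative, with a relative bias of order $\kappa^2$ at most. It also shows that no mechanism is worse than uniform response. Table 1 gives some values.

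| $\kappa$ | Lower limit $r(1)$ | Upper limit in (4) | Spread of $\widehat V_{\rm cor}$ | Lower bound on the spreads of $\widehat V_{\rm tay}$, $\widehat V_{\rm jack}$ |
|---|---|---|---|---|
| 0.25 | 0.938 | 1.014 | 2.13 | 2.33 |
| 0.50 | 0.883 | 1.069 | 2.27 | 3 |
| 0.75 | 0.857 | 1.200 | 2.33 | 5 |
| 0.90 | 0.895 | 1.347 | 2.24 | 11 |

Table 1: Limits computed from the formulas for a 50% response rate. Only the third column assumes (H3).

Even under (H3), rescaling removes the bias only up to a critical dimension.

**Result 5.2.** *Assume (3). The class $\mathcal C$ contains an estimator whose bias ratio tends to one along every sequence of scenarios satisfying (H1S′) and (H3) if and only if $\kappa\le3/4$.*

*Proof.* See Appendix A.5. ■

The threshold is specific to rescaling. Let $\widehat\sigma^2$ be the residual mean square. By (10) below, subtracting $\widehat\sigma^2n_m(1-s)^2(1+2s)/(ns)^2$ from $\widehat V_{\rm cor}$ gives a bias ratio tending to one for every $\kappa<1$, under the same conditions. No estimate of $B$ is needed.

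## 6 Final remarks

We have determined the limits of residual rescaling under regression imputation when the leverages are asymptotically equal. The leverage correction is minimax over dimensions and response rates. Its bias stays bounded as $\kappa$ approaches one, whereas the spreads of linearization and the jackknife diverge.

Without (H1S′) or (H2), we have located the best asymptotic lower constant for $\widehat V_{\rm cor}$ only between $0.73$ and $0.829$. Our results concern bias and do not address the stability of the estimators. Unequal inclusion probabilities and heteroscedastic errors are not covered.

## Appendices

## A Proofs

Sums without a range are over $S_r$.

### A.1 Proof of Proposition 2.1

The term squared in (1) equals $(\mathbf x_k-\bar{\mathbf x})^\top\widehat{\boldsymbol\beta}+R_k(1+\psi_k\Gamma_k)\widehat\epsilon_k$. The residual $\widehat\epsilon_k$ has mean zero and variance $\sigma^2s_k^2$, and it is uncorrelated with $\widehat{\boldsymbol\beta}$.

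Since the model has an intercept, $1+\Gamma_k=n\bar{\mathbf x}^\top\boldsymbol A^{-1}\mathbf x_k$, so that $T=n^2\bar{\mathbf x}^\top\boldsymbol A^{-1}\bar{\mathbf x}$. The fitted part therefore contributes $B+\sigma^2(p+D-T/n)$. The residual part contributes $\sigma^2\sum(s_k+u_k\Gamma_k)^2$. Finally, $\sum s_k^2=n_r-p$. ■

### A.2 Proof of Result 3.1

*Step 1: Averaging over the nonrespondents.* As $\mathbb E[T]<\infty$, the law $F_m$ has finite second moments. Let $\gamma_k$ and $d_k$ be the mean and variance of $\Gamma_k$ given $\boldsymbol X_R$. Then $\sum\gamma_k=n_m$. Put

$$G=\mathbb E\sum\gamma_k^2,\qquad K=\mathbb E\sum d_k,\qquad T_0=n_r+2n_m+G .$$

Given $\boldsymbol X_R$, each $\Gamma_k$ is a sum of $n_m$ i.i.d. terms. Since $\widehat h_{\ell\ell}=\sum_k\widehat h_{k\ell}^{\,2}$, we get $\mathbb E[D]=K+G/n_m$. Also,

$$n^2\mathbb E[V]=\mathbb E[B]+\sigma^2(T_0+K).$$

If $a=1$ and the $u_k$ are constants with $u_k^2=u^2$, then (2) gives

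$$n^2\mathbb E[\widehat V]=\mathbb E[B]+\sigma^2\Big\{n_r+2\,\mathbb E\sum u_ks_k\gamma_k+u^2G+(1+u^2)K+\frac G{n_m}-\frac{T_0+K}n\Big\}. \tag{5}$$

*Step 2: The upper bound.* Take $u_k=1$. Because $|2s_k-1|\le1$,

$$2\sum s_k\gamma_k=n_m+\sum(2s_k-1)\gamma_k\le n_m+\tfrac12\Big(n_r+\sum\gamma_k^2\Big).$$

As $n_m\ge2$, the expression in braces in (5) is at most $2T_0+2K$.

*Step 3: Reduction to a projection inequality.* Let $\boldsymbol\mu$ be the mean of $F_m$. Let $\boldsymbol P$ be the projection onto the column space of the matrix with rows $(\mathbf z_k-\boldsymbol\mu)^\top$, $k\in S_r$. Put $\boldsymbol M=\boldsymbol I-\boldsymbol P$ and $\widetilde s_k=M_{kk}^{1/2}$.

We have $\sum\gamma_k(\mathbf z_k-\boldsymbol\mu)=\mathbf 0$, so that $\boldsymbol\gamma=\boldsymbol M\boldsymbol\gamma$. On $\mathcal E$, the respondents' hat matrix is $\boldsymbol P$ plus a projection of rank one. Hence $\widetilde s_k\ge s_k$ and

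$$\sum(\widetilde s_k-s_k)^2\le\sum(\widetilde s_k^{\,2}-s_k^2)=1 .$$

Fix $b\in(0,1)$ and put $\lambda=1-b$. Suppose that, for some $\eta\ge0$,

$$\mathbb E\|\boldsymbol M(b\mathbf 1-\widetilde{\boldsymbol s})\|^2\le(\lambda+\eta)^2n_r . \tag{6}$$

Since $\sum(b-s_k)\gamma_k\le\{\|\boldsymbol M(b\mathbf 1-\widetilde{\boldsymbol s})\|+1\}\|\boldsymbol\gamma\|$, the Cauchy–Schwarz inequality gives

$$2\,\mathbb E\sum(b-s_k)\gamma_k\le(\lambda+\eta+n_r^{-1/2})(n_r+G).$$

Combine this with (5) and the identity

$$1+2s_k\gamma_k+\gamma_k^2=b(1+\gamma_k)^2+\lambda(1+\gamma_k^2)-2(b-s_k)\gamma_k .$$

We obtain

$$\operatorname{BR}(\widehat V_{\rm cor})\ge b-\eta-n_r^{-1/2}-n^{-1}. \tag{7}$$

To verify (6), we use the factorization

$$\lambda^2-x^2(b-x)^2=(1-x)(\lambda+x)(\lambda-bx+x^2). \tag{8}$$

*Step 4: The lower bound in i).* Take $b=0.73$. In Lemma 1 ii), use $|t_{k\ell}|\le1$ and $\sum_{\ell\ne k}P_{k\ell}^2=\widetilde s_k^{\,2}(1-\widetilde s_k^{\,2})$. Since $c_0<0.274$, the right side of that lemma is at most $n_r\max_{[0,1]}\chi$, where

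$$\chi(x)=x^2(b-x)^2+0.274\,x^2(1-x^2).$$

By (8),

$$\lambda^2-\chi(x)=(1-x)\{0.0729(1+x)-0.734x^2+0.726x^3\}.$$

On $[0,1]$, the cubic in braces exceeds $0.726(x-0.62)^2(x+0.229)$ by at least $0.008$. Thus $\chi\le\lambda^2$. After conditioning on $\mathcal E$, (6) holds with $\lambda+\eta=0.27/\sqrt{\mathbb P(\mathcal E)}$, and (7) gives the claim.

*Step 5: Statement ii).* Take $b=2(\sqrt2-1)$, for which $\lambda=b^2/4$. The last factor in (8) is then a square, so $x^2(b-x)^2\le\lambda^2$ on $[0,1]$. It suffices to prove (6) with $\eta\to0$. All sums in Lemma 1 are at most $n_r$, so conditioning on $\mathcal E$ changes their expectations by $o(n_r)$.

Under (H1S′), put $\bar s=(1-p/n_r)^{1/2}$. Bounded convergence gives $\mathbb E\|\widetilde{\boldsymbol s}-\bar s\mathbf 1\|^2=o(n_r)$. Lemma 1 i) gives $\mathbb E\|\boldsymbol M\mathbf 1\|^2\le n_r\bar s^2+o(n_r)$. The triangle inequality and $\bar s|b-\bar s|\le\lambda$ yield (6).

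Under (H2), fix $\varepsilon\in(0,1)$. Separate the pairs with $\min(\widetilde s_k,\widetilde s_\ell)\le\varepsilon$, those with $|t_{k\ell}|\le\varepsilon$, and the rest, for which $|P_{k\ell}|\ge\varepsilon^3$. This gives

$$\frac1{n_r}\sum_{k\ne\ell}P_{k\ell}^2|t_{k\ell}|\le2\varepsilon^2+\varepsilon+\frac1{\varepsilon^6n_r}\sum_{k\ne\ell}P_{k\ell}^4 .$$

The rank-one relation in Step 3 implies $\sum_{k\ne\ell}P_{k\ell}^4\le8\sum_{k\ne\ell}\widehat h_{k\ell}^{\,4}+8$. The left side therefore tends to zero in mean, and Lemma 1 ii) yields (6). ■

### A.3 Proofs of Result 4.1 and Corollary 4.1

*Statement i).* Suppose that the spread is at most $L$ along a subsequence. Take the numbers $\alpha_j$ of Lemma 2, divide them by $\alpha_0+\alpha_2$, and pass to a further subsequence along which they converge. Denote the limits by $\bar\alpha_j$.

In Lemma 2 i), take $\boldsymbol\zeta\sim\mathcal N(\boldsymbol\nu,\tau\boldsymbol I)$ with $\|\boldsymbol\nu\|^2=\varsigma$. Every average in that lemma is then an average over Gaussian scenarios, so the quotient of any two is at most $L$. Take limits in $n_r$ first. The normalized averages approach

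- $\bar\alpha_0+\bar\alpha_2=1$, as $\tau\to\infty$;
- $\bar\alpha_2$, as $\varsigma\to\infty$;
- $(\bar\alpha_0+2\bar\alpha_1s\omega+\bar\alpha_2\omega^2/s^2)/(1+2\omega+\omega^2/s^2)$, when $\varsigma=0$ and $\tau\to0$;
- $\bar\alpha_0$, in the scenarios of Lemma 2 ii).

Each of the last three is therefore at least $1/L$. Put $u=(\bar\alpha_2/\bar\alpha_0)^{1/2}$. Then $\bar\alpha_0=1/(1+u^2)$ and $\bar\alpha_1\le u\bar\alpha_0$, so that

$$L\ge\frac{1+u^2}{\min\{1,u^2,r(u)\}}\ge\Lambda(\kappa,\omega).$$

*Statement ii).* Under (3) and (H1S′),

$$\mathbb E\sum s_k\gamma_k=sn_m+o(T_0),\qquad G\ge n_r\omega^2/s^2-o(n_r). \tag{9}$$

The first relation follows from $\mathbb E\sum(s_k-s)^2=o(n_r)$ and the Cauchy–Schwarz inequality. For the second, $n_m=(\boldsymbol M\mathbf 1)^\top\boldsymbol\gamma$ implies $n_m^2\le G\,\mathbb E\|\boldsymbol M\mathbf 1\|^2$, and Lemma 1 i) applies as in Step 5.

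By (5) and (9), $\operatorname{BR}(\widehat V_u)$ is within $o(1)$ of a weighted mean of $1$, $r(u)$, $u^2$ and $1+u^2$. The respective weights are

$$\mathbb E[B]/\sigma^2,\qquad n_r(1+2\omega+\omega^2/s^2),\qquad (G-n_r\omega^2/s^2)_+,\qquad K .$$

Since $r(u)\le1+u^2$, the claim follows.

*Statement iii).* The minimum defining $\Lambda$ is attained, because the function diverges at $0$ and at $\infty$. We have $(1+u^2)/\min(1,u^2)\ge2$, with equality only at $u=1$, and $r(1)<1$. Thus $2<\Lambda\le2/r(1)$.

With $b=2(\sqrt2-1)$ and $\lambda=b^2/4$, the difference $r(1)-b$ has the sign of

$$\lambda(1+\omega^2/s^2)-2(b-s)\omega\ \ge\ (2\omega/s)(s-b/2)^2\ \ge\ 0 .$$

Hence $2/r(1)\le1+\sqrt2$. If $s=\omega=\sqrt2-1$, then for every $u$,

$$\frac{r(u)}{1+u^2}=\frac{1+2us^2/(1+u^2)}{2+2s}\le\frac{1+s^2}{2+2s}=\sqrt2-1,$$

so that $\Lambda\ge1+\sqrt2$.

*Corollary 4.1.* For $\widehat V_{\rm tay}$, $\widehat V_{\rm cor}$ and $\widehat V_{\rm jack}$, definition (12) gives $(\alpha_0,\alpha_1,\alpha_2)\to(1,u,u^2)$ with $u=s$, $1$ and $1/s$, respectively. Their bias ratios do not depend on the location or the rotation in Lemma 2.

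Parts i) and ii) follow from (11) with $\varsigma=0$. For $\widehat V_{\rm tay}$, the limiting numerator minus the denominator is $\kappa\omega(\tau-2-\omega/s^2)$. Part iii) follows from the four limits listed above. ■

### A.4 Proof of Result 5.1

Fix $\ell\in S_m$. Let $\boldsymbol A_{(k)}=\boldsymbol A-\mathbf x_k\mathbf x_k^\top$ and $Q_k=\mathbf x_\ell^\top\boldsymbol A_{(k)}^{-1}\mathbf x_\ell$. The Sherman–Morrison formula gives

$$Q_k=\widehat h_{\ell\ell}+\widehat h_{k\ell}^{\,2}/s_k^2,\qquad \mathbf x_k^\top\boldsymbol A_{(k)}^{-1}\mathbf x_k=s_k^{-2}-1 .$$

Both $\mathbf x_k$ and $\mathbf x_\ell$ are independent of $\boldsymbol A_{(k)}$. By (H1S′) and (H3),

$$\mathbb E|Q_k-\kappa/s^2|\le\Omega\,\mathbb E|s_k^{-2}-s^{-2}|\to0 .$$

Hence the average $\bar Q$ of the $Q_k$ tends to $\kappa/s^2$ in $L^1$. Moreover,

$$\widehat h_{\ell\ell}\le\bar Q\le\widehat h_{\ell\ell}\{1+(n_r\min_ks_k^2)^{-1}\}.$$

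It follows that $\widehat h_{\ell\ell}$, and therefore $D/n_m$, has the same limit in $L^1$.

Using $\mathbb E[D]=K+G/n_m$, (5) and (9), we find

$$n^2\,\mathbb E[\widehat V_{\rm cor}-V]=\sigma^2n_m\frac{(1-s)^2(1+2s)}{s^2}+o(n^2\mathbb E[V]), \tag{10}$$

because $\kappa/s^2-2(1-s)=(1-s)^2(1+2s)/s^2$. Similarly,

$$T_0+K=n_r+2n_m+G(1-1/n_m)+\mathbb E[D]\ge n_r(1+\omega)(\omega+s^2)/s^2-o(n_r).$$

This proves (4). The upper bound is attained in Corollary 4.1 i) with $\tau=1$, and the lower bound in Lemma 2 ii). ■

### A.5 Proof of Result 5.2

Let $u_*=(3s^2-1)/(2s^3)$, which solves $\kappa/s^2+2su_*=2$. We have

$$1-u_*=\frac{(1-s)^2(1+2s)}{2s^3},\qquad 1+u_*=\frac{(1+s)^2(2s-1)}{2s^3}.$$

Thus $|u_*|\le1$ if and only if $\kappa\le3/4$.

*Sufficiency.* Take $a=1$ and fixed signs $u_k=\pm1$ whose average $\bar u$ tends to $u_*$. By exchangeability, $\mathbb E\sum u_ks_k\gamma_k=\bar u\,\mathbb E\sum s_k\gamma_k$. The calculation leading to (10) now has leading term $\sigma^2n_m(\kappa/s^2+2su_*-2)=0$.

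*Necessity.* Apply Lemma 2 i) twice. First let $\boldsymbol\zeta$ be standard normal, and then replace its first coordinate by its absolute value. This gives $(\varsigma,\tau)=(0,1)$ and $(2/\pi,1)$.

Any sequence drawn from these scenarios and those of Lemma 2 ii) satisfies (H1S′) and (H3), with $\Omega=2$. The bias ratio must therefore tend to one uniformly over them, and so must its three averages.

Since $\alpha_1^2\le\alpha_0\alpha_2$ and $g>s^2\omega^2$, the numerator of (11) is at least a positive multiple of $\alpha_0+\alpha_2$. Hence the $\alpha_j$ are bounded. Lemma 2 ii) gives $\alpha_0\to1$. Comparing the two values of $\varsigma$ gives $\alpha_2\to1$. Then (11) forces $\alpha_1\to u_*$, so that $|u_*|\le1$. ■

## B Technical lemmas

**Lemma 1.** *Let $\boldsymbol P$ be the projection onto the column space of a matrix whose rows are i.i.d. with an arbitrary law. Put $\boldsymbol M=\boldsymbol I-\boldsymbol P$, $\widetilde s_k=M_{kk}^{1/2}$ and $t_{k\ell}=P_{k\ell}/(\widetilde s_k\widetilde s_\ell)$ for $k\ne\ell$, with $0/0=0$. Let $c_0=4/\pi-1$. With unconditional expectations:*

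*i) $\mathbb E\|\boldsymbol M\mathbf 1\|^2\le\mathbb E\sum_k\widetilde s_k^{\,2}$.*

*ii) For every real $b$,*

$$\mathbb E\|\boldsymbol M(b\mathbf 1-\widetilde{\boldsymbol s})\|^2\le\mathbb E\sum_k\widetilde s_k^{\,2}(b-\widetilde s_k)^2+c_0\,\mathbb E\sum_{k\ne\ell}P_{k\ell}^2|t_{k\ell}| .$$

*Proof.* For any vector $\boldsymbol\varphi$,

$$\|\boldsymbol M\boldsymbol\varphi\|^2=\sum_k\widetilde s_k^{\,2}\varphi_k^2-\sum_{k\ne\ell}P_{k\ell}\varphi_k\varphi_\ell .$$

It suffices to show that

$$\mathbb E[P_{12}]\ge0,\qquad \mathbb E\big[P_{12}(b-\widetilde s_1)(b-\widetilde s_2)+c_0P_{12}^2|t_{12}|\big]\ge0 .$$

Let $\boldsymbol Z$ be the matrix, with rows $\mathbf w_k^\top$. We prove both inequalities for $\boldsymbol Z(\boldsymbol Z^\top\boldsymbol Z+\varepsilon\boldsymbol I)^{-1}\boldsymbol Z^\top$ in place of $\boldsymbol P$. They pass to the limit $\varepsilon\downarrow0$ by bounded convergence, since $|P_{12}|\le\widetilde s_1\widetilde s_2\le1$.

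Condition on $\boldsymbol W=\varepsilon\boldsymbol I+\sum_{k\ge3}\mathbf w_k\mathbf w_k^\top$. For $i=1,2$, put

$$e_i=(1+\mathbf w_i^\top\boldsymbol W^{-1}\mathbf w_i)^{-1/2},\qquad \mathbf v_i=e_i\boldsymbol W^{-1/2}\mathbf w_i,\qquad t=\mathbf v_1^\top\mathbf v_2\in(-1,1).$$

The pairs $(e_i,\mathbf v_i)$ are conditionally i.i.d. For any bounded function $\phi$ and any integer $j\ge1$,

$$\mathbb E[\phi(e_1)\phi(e_2)t^j\mid\boldsymbol W]=\big\|\mathbb E[\phi(e_1)\mathbf v_1^{\otimes j}\mid\boldsymbol W]\big\|^2\ge0 .$$

By the Woodbury formula, the leading $2\times2$ block of $\boldsymbol M$ is the inverse of $\boldsymbol I+(\mathbf w_i^\top\boldsymbol W^{-1}\mathbf w_j)_{i,j\le2}$. Therefore

$$\widetilde s_i=\frac{e_i}{\sqrt{1-t^2}},\qquad P_{12}=\frac{e_1e_2t}{1-t^2}=\sum_{j\ge0}e_1e_2t^{2j+1},\qquad t_{12}=t .$$

The absolute values of these terms sum to at most one, and each term has nonnegative mean. This proves i).

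For ii), write $(1-x)^{-3/2}=\sum_ja_jx^j$. Euler's hypergeometric transformation gives

$$\sum_ja_j^2x^j={}_2F_1(\tfrac32,\tfrac32;1;x)=\frac{\Phi(x)}{(1-x)^2},\qquad \Phi(x)={}_2F_1(-\tfrac12,-\tfrac12;1;x)=\sum_j\binom{1/2}j^2x^j .$$

Gauss's summation formula gives $\Phi(1)=4/\pi$. As the coefficients are nonnegative, $0\le\Phi(x)-1\le c_0x$ on $[0,1]$. Expanding the products, we obtain

$$\sum_{j\ge0}e_1(b-a_je_1)\,e_2(b-a_je_2)\,t^{2j+1}=P_{12}(b-\widetilde s_1)(b-\widetilde s_2)+\widetilde s_1^{\,2}\widetilde s_2^{\,2}\,t\,\{\Phi(t^2)-1\}.$$

The absolute values of the terms on the left sum to at most $b^2+2|b|+4/\pi$, and each term has nonnegative mean. The last term on the right is at most $c_0\widetilde s_1^{\,2}\widetilde s_2^{\,2}|t|^3=c_0P_{12}^2|t|$. ■

**Lemma 2.** *Assume (3) and let $\widehat V\in\mathcal C$. There are a law for $\boldsymbol\theta\in\mathbb R^q$ and numbers $\alpha_0>0$, $\alpha_1$ and $\alpha_2\ge0$, all varying along the sequence, such that $\alpha_1^2\le\alpha_0\alpha_2$ and the following holds with $F_r=\mathcal N(\boldsymbol\theta,\boldsymbol I)$.*

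*i) Let $\boldsymbol\zeta$ have a density on $\mathbb R^q$, with $\|\mathbb E\boldsymbol\zeta\|^2\to\varsigma<\infty$ and $q^{-1}\operatorname{tr}\operatorname{Cov}(\boldsymbol\zeta)\to\tau<\infty$. Let $\boldsymbol\beta=\mathbf 0$, and let $F_m$ be the law of $\boldsymbol\theta+\boldsymbol O\boldsymbol\zeta$ for an orthogonal matrix $\boldsymbol O$. The average of $\operatorname{BR}(\widehat V)$ over $\boldsymbol\theta$ and an independent, uniformly distributed $\boldsymbol O$ is*

$$\frac{\alpha_0(1+\tau\kappa\omega/s^2)+2\alpha_1s\omega+\alpha_2g}{1+2\omega+g}+o(\alpha_0+\alpha_2),\qquad g=\frac{\omega^2(1+\varsigma)+\tau\kappa\omega}{s^2}. \tag{11}$$

*ii) Let $F_m=F_r$, $\boldsymbol\beta=(0,1,0,\dots,0)^\top$ and $\sigma^2=\exp(-n)$. The average of $\operatorname{BR}(\widehat V)$ over $\boldsymbol\theta$ is $\alpha_0+o(\alpha_0+\alpha_2)$.*

*Proof.* *Step 1: The respondents' design.* Let $\bar{\mathbf z}_r$ and $\bar{\mathbf z}_m$ be the two group means, and put

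$$\boldsymbol W=\sum(\mathbf z_k-\bar{\mathbf z}_r)(\mathbf z_k-\bar{\mathbf z}_r)^\top,\qquad \delta_k=\|\boldsymbol W^{-1}(\mathbf z_k-\bar{\mathbf z}_r)\|^2 .$$

The matrix $\boldsymbol W$ is standard Wishart with $n_r-1$ degrees of freedom. The square roots of its eigenvalues $\lambda_j$ lie within $\sqrt q+x$ of $\sqrt{n_r-1}$, except with probability at most $2\exp(-x^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). Each diagonal entry of $\boldsymbol W^{-1}$ is the reciprocal of a $\chi^2_{n_r-q}$ variable.

By rotation invariance, given $\boldsymbol W$, the pair $(\widehat h_{kk}-1/n_r,\ \delta_k)$ is distributed as

$$(1-1/n_r)\Big(\sum_{j\le q}U_j^2,\ \sum_{j\le q}U_j^2/\lambda_j\Big),$$

where $\boldsymbol U$ is uniform on the unit sphere of $\mathbb R^{n_r-1}$. Bernstein's inequality for chi-square sums and a union bound show that

$$\max_k|s_k-s|+\max_k|n_r\delta_k-\kappa/s^2|+|W_{11}/n_r-1|\le\eta$$

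fails with exponentially small probability, for each fixed $\eta>0$. In particular, (H1S′) holds.

Let $\eta\to0$ slowly enough that this event, denoted by $\mathcal G$, eventually fails with probability at most $\exp(-\sqrt n)$. The same representations show that all fixed moments of $s_k^{-1}$, $\operatorname{tr}\boldsymbol W^{-1}=\sum\delta_k$ and $W_{11}/n_r$ are eventually bounded.

*Step 2: The location.* Give $\boldsymbol\theta$ a density proportional to $\exp(-\varepsilon\|\boldsymbol\theta\|)$, and put $\mathbf w=\bar{\mathbf z}_r-\boldsymbol\theta$. Given $\boldsymbol X_R$, the density of $\mathbf w$ is proportional to that of $\mathcal N(\mathbf 0,\boldsymbol I/n_r)$ times a factor between $\exp(-\varepsilon\|\mathbf w\|)$ and $\exp(\varepsilon\|\mathbf w\|)$.

We can thus choose $\varepsilon$, depending on the dimensions only, so that the conditional second-moment matrix of $(1,\mathbf w^\top)^\top$ always lies between $1-1/n$ and $1+1/n$ times $\operatorname{diag}(1,\boldsymbol I/n_r)$.

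Given the respondents' data, (1) is a sum of squares of affine functions of the nonrespondents' predictors. Its expectation given $(\boldsymbol X_R,\mathbf w)$ is therefore a nonnegative quadratic function of $\mathbf w$. Up to a factor $1+O(1/n)$, we may treat $\mathbf w$ as $\mathcal N(\mathbf 0,\boldsymbol I/n_r)$ and independent of $\boldsymbol X_R$.

With $\boldsymbol\theta$ random as above, define

$$\alpha_j=\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac a{n_r}\sum u_k^j\Big],\qquad j=0,1,2. \tag{12}$$

Then $\alpha_1^2\le\alpha_0\alpha_2$, and eventually $\alpha_0\ge n^{-C}/2$. In both statements, $\mathbb E[V]$ does not depend on $(\boldsymbol\theta,\boldsymbol O)$, so it suffices to average $\mathbb E[\widehat V]$.

*Step 3: Statement i).* We have

$$\Gamma_k=\frac{n_m}{n_r}+n_m(\bar{\mathbf z}_m-\bar{\mathbf z}_r)^\top\boldsymbol W^{-1}(\mathbf z_k-\bar{\mathbf z}_r),$$

$$\widehat h_{\ell\ell}=\frac1{n_r}+(\mathbf z_\ell-\bar{\mathbf z}_r)^\top\boldsymbol W^{-1}(\mathbf z_\ell-\bar{\mathbf z}_r).$$

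Given $\boldsymbol X_R$, and after averaging over $\mathbf w$ and $\boldsymbol O$, the vectors $\bar{\mathbf z}_m-\bar{\mathbf z}_r$ and $\mathbf z_\ell-\bar{\mathbf z}_r$ are centered. Their covariance matrices are, respectively,

$$\{1/n_r+\varsigma/q+\tau/n_m+o(1/n)\}\boldsymbol I\qquad\text{and}\qquad\{\tau+o(1)\}\boldsymbol I .$$

Uniformly on $\mathcal G$ and in $k$, it follows that

$$\mathbb E[\Gamma_k\mid\boldsymbol X_R]\to\omega,\qquad \mathbb E[\Gamma_k^2\mid\boldsymbol X_R]\to g,\qquad \mathbb E[D\mid\boldsymbol X_R]/n_r\to\tau\kappa\omega/s^2 .$$

Insert these limits in (2) and divide by $n_r\sigma^2$. The contribution of $\mathcal G$ is the numerator of (11), up to $o(\alpha_0+\alpha_2)$.

By the growth condition, the moment bounds of Step 1 and the Cauchy–Schwarz inequality, the complement of $\mathcal G$ contributes at most a power of $n$ times $\exp(-\sqrt n/2)$. This is $o(\alpha_0)$. The same calculation gives $\mathbb E[T]/n_r\to1+2\omega+g$.

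*Step 4: Statement ii).* The expected coefficients of $\sigma^2$ in $\widehat V$ and $V$ grow at most polynomially, so these terms are negligible. Splitting $B$ into within-group and between-group sums of squares gives $\mathbb E[B]=n-1$. Under the approximation of Step 2, it also gives $\mathbb E[B\mid\boldsymbol X_R]=W_{11}+n_m$, which is $n\{1+o(1)\}$ on $\mathcal G$. The complement of $\mathcal G$ is handled as in Step 3. ■
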